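\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{as}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\betahat}{\hat{\beta}}
\allowdisplaybreaks

\title{The Detection Boundary for Heteroskedasticity in High-Dimensional Linear Regression with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which forms of heteroskedasticity can be detected without sparsity and without normal errors. The $p$ covariates are Gaussian with known covariance, $p\geq n^{1+\delta}$, and the signal strength and the conditional variance are bounded away from zero and infinity. The errors satisfy only conditional moment bounds, with a sufficiently large constant. To every such variance function on $\R^p$, with no smoothness or index structure, we attach an explicit number $\Gamma_n$. In the worst case over rotations of the model and over error distributions, a consistent test exists if $\Gamma_n\to\infty$, and all tests are asymptotically powerless if $\Gamma_n\to0$. For a fixed function of finitely many indices, the critical dimension is one of $n^2,n^{3/2},n^{4/3},\ldots$, unless detection is impossible throughout. If the variance is a function of the mean, a simple chi-square test attains the boundary even with an unknown well-conditioned covariance matrix.
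\end{abstract}

\section{Introduction}
Most classical tests for heteroskedasticity relate squared residuals to a few other variables. \citet{a1961}, \citet{b1978}, and \citet{cw1983} use the fitted values. \citet{bp1979} use the covariates, and \citet{w1980} adds their squares and products. \citet{k1981} and \citet{w1990} showed how to studentize such tests so that the errors need not be normal. These methods were designed for a number of covariates $p$ that is small relative to the sample size $n$.

For large $p<n$, \citet{ly2019} introduced a test based on the coefficient of variation of squared OLS residuals; see also \citet{bpy2018}. \citet{s2022} reached $p>n$ by using Lasso residuals. He derived the null limit of this test, called LCVT, for Gaussian covariates, Gaussian errors, and $o(\sqrt n/(\log p)^2)$ nonzero coefficients. Other high-dimensional procedures include the residual prediction tests of \citet{sb2018} for sparse models and the random forest tests of \citet{c2022} for a given covariate.

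However, the LCVT statistic is the kurtosis of the residuals minus one. It cannot separate heteroskedasticity from homoskedastic errors with heavy tails. One should not expect another statistic to repair this against all alternatives: in nonparametric regression, \citet{kk2025} proved that an arbitrary variance profile cannot be detected when the error distribution is unknown. The natural question is therefore \emph{which} variance functions can be detected when $p$ exceeds $n$ and neither normality nor sparsity is available. We are not aware of an earlier answer.

In this study, we answer the question for Gaussian covariates with known covariance and $p\geq n^{1+\delta}$. The signal strength and the variance function are bounded above and below. Otherwise the variance function is arbitrary: it may depend on all covariates and change with $n$. Power is measured in the worst case over rotations of the model and over errors that obey sufficiently loose conditional moment bounds. We show that one explicit number $\Gamma_n$ governs detection. It involves only three features of the variance: its dependence on the leverage, its correlation with powers of the mean, and its correlation with linear functions of the covariates multiplied by those powers. Every other feature is invisible to every test. The test that attains the boundary uses weights chosen for the variance function, but constant weights suffice when there are finitely many indices. For a variance that is a function of the mean, we also attain the boundary with an unknown well-conditioned covariance matrix.

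Our statistics use an idea from the estimation of explained variance, where products of independent unbiased estimators work as soon as $n\gg\sqrt p$ (\citealt{d2014}, \citealt{kv2018}). The same threshold appears in signal detection (\citealt{itv2010}), and \citet{fsww2026} obtain sublinear sample sizes for moments of the coefficient distribution. Harmonic expansions of the likelihood, and the principle that one learned direction helps to find another, are used by \citet{dlb2025} and \citet{lm2026} to recover a fixed number of indices. Here no index can be recovered, and there need not be finitely many. The main difficulty is the lower bound. The regression signal can be detectable under both hypotheses, so we must compare two mixtures that are both far from pure noise. We do this through a general leave-one-out inequality for the Fisher information of a mixture (Lemma \ref{lem:info}).

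Section 2 sets up the model and the test statistics. Section 3 states the assumptions and the theorems. Section 4 evaluates the boundary in examples, and Section 5 concludes. All proofs are in the appendix.

\section{Model and Test Statistics}
We begin with notation. For a vector, matrix, or tensor, $\|\cdot\|$ is the square root of the sum of squared entries, and $S\cdot S'$ is the associated inner product. The operator norm is $\|\cdot\|_{\op}$, and $\preceq$ is the positive semidefinite order. For a tensor $S$, we write $S[u_1,\ldots,u_j]$ for the contraction of its first $j$ slots with the vectors $u_1,\ldots,u_j$. A tensor is traceless if contracting any two of its slots gives zero. Let $H_k(x)$ be the orthogonal projection of $x^{\otimes k}$ onto the symmetric traceless tensors. Thus $H_0(x)=1$, $H_1(x)=x$, and $H_2(x)=xx^T-\|x\|^2I_p/p$. Let $e_1,\ldots,e_p$ be the standard basis. Let $W=(W_1,W_{-1}^T)^T\sim N(0,I_p)$ be independent of the data, and put $R=\|W\|$ and $\mathcal R=[\sqrt p/2,2\sqrt p]$.

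We observe independent and identically distributed pairs $(X_i,Y_i)\in\R^p\times\R$ with
\begin{equation}
Y_i=X_i^T\beta_0+\epsilon_i,\qquad E[\epsilon_i\mid X_i]=0,\qquad E[\epsilon_i^2\mid X_i]=\sigma(X_i)^2,\qquad i=1,\ldots,n. \label{model}
\end{equation}
Throughout, $p\geq n^{1+\delta}$ for a fixed $\delta>0$. We set
\[
\rho=n/p,\qquad K=\lceil 1+1/\delta\rceil,\qquad\text{so that}\qquad \rho^K\leq 1/p .
\]
The null hypothesis $H_0$ is that $\sigma(\cdot)$ is constant. An alternative is described by a signal strength $\tau>0$ and a measurable function $\sigma_*:\R^p\to(0,\infty)$, both of which may depend on $n$:
\begin{equation}
H_1:\quad \beta_0=\tau Qe_1\ \text{ and }\ \sigma(x)=\sigma_*(Q^Tx)\quad\text{for some orthogonal matrix } Q. \label{alt}
\end{equation}
Every pair $(\beta_0,\sigma)$ with $\beta_0\neq0$ has this form. Leaving $Q$ unknown expresses that no direction is known in advance to be special, and hence that no sparsity is assumed.

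Our first statistic is for $X_i\sim N(0,I_p)$. Split the sample into two halves, and take disjoint blocks $\mathcal N_0,\ldots,\mathcal N_{K+2}$ of size $m=\lfloor n/(2K+6)\rfloor$ in the first half. Let $\betahat_j=m^{-1}\sum_{i\in\mathcal N_j}Y_iX_i$. For a function $h$ on $\R^p$, define
\begin{equation}
\hat\theta(h)=\frac1m\sum_{i\in\mathcal N_0}\{h(X_i)-Eh(W)\}Y_i^2-\betahat_{K+1}^T\Cov(h(W),WW^T)\betahat_{K+2}, \label{theta}
\end{equation}
where the expectations are over $W$ only. This is an unbiased estimator of $\Cov(h(W),\sigma(W)^2)$. We apply it entrywise to matrix-valued functions.

For $k=0,\ldots,K$, choose a real weight function $\psi_k$ and a vector-valued weight function $\phi_k$. Both vanish outside $\mathcal R$, and they satisfy $E\psi_k(R)^2\leq1$ and $\|E\phi_k(R)\phi_k(R)^T\|\leq1$. The \emph{constant weights} are $\psi_k=\phi_k=1_{\mathcal R}$. Put
\begin{align*}
T_{1k}&=\sqrt{n\rho^k}\;\hat\theta\bigl(H_k(x)[\betahat_1,\ldots,\betahat_k]\,\psi_k(\|x\|)\bigr),\\
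\hat G_k&=\hat\theta\bigl(H_{k+1}(x)[\betahat_1,\ldots,\betahat_k]\,\phi_k(\|x\|)^T\bigr),\qquad
T_{2k}=\sqrt{n\rho^{2k+1}}\;\hat G_k\cdot\hat G_k',
\end{align*}
where $\hat G_k'$ is computed in the same way from the second half. The test statistic is
\[
T=\max_{0\leq k\leq K}\max(|T_{1k}|,|T_{2k}|).
\]

Our second statistic does not use the covariance matrix. It is a split-sample version of the fitted-value test of \citet{a1961}, studentized as in \citet{w1990}. Let $\betahat$ be the average of $Y_iX_i$ over the first half. On the second half, let $F_i=X_i^T\betahat$, let $h_i=(F_i,F_i^2,\ldots,F_i^K)^T$, and let $\hat u_i$ be the residuals from the least squares regression of $Y_i$ on $F_i$. With $\bar h$ and $\hat s^2$ the averages of $h_i$ and $\hat u_i^2$, define
\[
\Psi_i=(h_i-\bar h)(\hat u_i^2-\hat s^2),\qquad
T_F=\Bigl(\sum_i\Psi_i\Bigr)^T\Bigl(\sum_i\Psi_i\Psi_i^T\Bigr)^{+}\Bigl(\sum_i\Psi_i\Bigr),
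\]
where the sums run over the second half and $+$ denotes the Moore--Penrose inverse.

\section{Theoretical Results}
Fix constants $L>1$ and $\kappa\in(0,1)$. Our first assumption concerns the errors.

\begin{as}
The standardized errors $\xi_i=\epsilon_i/\sigma(X_i)$ satisfy $E[\xi_i^6\mid X_i]\leq L$ and $\Var(\xi_i^2\mid X_i)\geq1/L$.
\end{as}

The conditional distribution of $\xi_i$ is otherwise unknown, and it may depend on $X_i$. The null hypothesis thus restricts only the conditional variance. The second assumption concerns the covariates.

\begin{as}
$X_i\sim N(0,I_p)$.
\end{as}

A known nonsingular covariance matrix $\Sigma$ reduces to this case on replacing $X_i$ by $\Sigma^{-1/2}X_i$. The squared norm of the covariate then becomes $X_i^T\Sigma^{-1}X_i$, the population version of leverage. The last assumption concerns the alternative.

\begin{as}
$\kappa\leq\tau\leq1/\kappa$, and $\kappa\leq\sigma_*(x)^2\leq1/\kappa$ for all $x$.
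\end{as}

Among the models \eqref{model} that satisfy Assumptions 1 and 2, let $\mathcal P_0$ consist of those with $\|\beta_0\|\leq1/\kappa$ and a constant variance at most $1/\kappa$. Let $\mathcal P_1$ consist of those that satisfy \eqref{alt} for the given $(\tau,\sigma_*)$.

We now define the boundary. Let $\sigma_0^2=E\sigma_*(W)^2$ and $v=\sigma_*^2-\sigma_0^2$, and put
\[
a_k=E[v(W)W_1^k\mid R]\in\R,\qquad b_k=E[v(W)W_1^kW_{-1}\mid R]\in\R^{p-1}.
\]
Define
\begin{equation}
\Gamma_n=n\sum_{k=0}^K\Bigl\{\rho^kE[a_k^2]+\rho^{2k+1}\bigl\|E[b_kb_k^T]\bigr\|^2\Bigr\}. \label{gamma}
\end{equation}
Ignoring the dependence on $R$ gives the smaller quantity
\[
\Gamma_n^0=n\sum_{k=0}^K\bigl\{\rho^k(Ea_k)^2+\rho^{2k+1}\|Eb_k\|^4\bigr\}.
\]

\begin{thm}\label{thm1}
Suppose that Assumptions 1--3 hold. There is a constant $C_1=C_1(\kappa,\delta,L)$ such that the following statements hold for $\alpha\in(0,1)$ and $t_\alpha=\sqrt{C_1/\alpha}$.
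\begin{enumerate}
\item[(i)] For any weights and all large $n$, $\sup_{P\in\mathcal P_0}P(T>t_\alpha)\leq\alpha$.
\item[(ii)] If $\Gamma_n\to\infty$, then $\inf_{P\in\mathcal P_1}P(T>t_\alpha)\to1$ for weights that depend only on $\sigma_*$.
\item[(iii)] If $\Gamma_n^0\to\infty$, the same is true for the constant weights. If $\sigma_*$ depends on a bounded number of linear combinations of $x$, then $\Gamma_n=\Gamma_n^0+O(n/p)$.
\end{enumerate}
\end{thm}

Our main result is the converse, which holds for every variance function in Assumption 3.

\begin{thm}\label{thm2}
There are constants $L_0$ and $C_2$, depending only on $\kappa$ and $\delta$, with the following property. Suppose that Assumptions 1--3 hold with $L\geq L_0$. Then, for all large $n$, every test $\varphi$ satisfies
\begin{equation}
\inf_{P\in\mathcal P_1}E_P\varphi\ \leq\ \sup_{P\in\mathcal P_0}E_P\varphi+C_2\sqrt{\Gamma_n+n/p}. \label{lower}
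\end{equation}
This remains true if $\mathcal P_0$ is reduced to the models with $\|\beta_0\|=\tau$ whose errors are independent of the covariates and have one known density of variance $\sigma_0^2$, a certain mixture of three Laplace densities.
\end{thm}

Thus detection is possible when $\Gamma_n\to\infty$ and impossible when $\Gamma_n\to0$. Formula \eqref{gamma} can be read as follows. The leverage is observed, so $a_0$ is detected at the parametric rate. The mean is not observed, but a fitted value has squared correlation of order $\rho$ with it. Each power of the mean therefore costs a factor $\rho$. The terms $b_k$ correspond to Breusch--Pagan statistics on all covariates, interacted with powers of the fitted value. They pay a further price because the relevant linear combination is unknown.

The least favorable alternative in Theorem \ref{thm2} has standardized errors whose higher moments depend on $X_i$. The theorem does not describe the smaller model in which $\xi_i$ is known to be normal, or to be independent of $X_i$, under both hypotheses.

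Finally, we allow an unknown covariance matrix.

\begin{thm}\label{thm3}
Suppose that Assumption 1 holds and that $X_i\sim N(0,\Sigma)$ with $\Sigma$ unknown and positive definite.
\begin{enumerate}
\item[(i)] Under $H_0$, $T_F\xrightarrow{d}\chi^2_K$ along every sequence of $\beta_0$, $\Sigma$, and error distributions. This also holds if $\betahat$ is any other function of the first half that is nonzero with probability tending to one.
\item[(ii)] Suppose that the eigenvalues of $\Sigma$ lie in $[\kappa,1/\kappa]$ and that $\sigma(x)=\varsigma(x^T\beta_0/\tau)$, where $\tau^2=\beta_0^T\Sigma\beta_0$. Let $\tau$ and $\sigma_*(x)=\varsigma(x_1)$ satisfy Assumption 3. If $\Gamma_n\to\infty$, then $T_F\to\infty$ in probability.
\end{enumerate}
\end{thm}

The case $\Sigma=I_p$ is included in (ii), so Theorem \ref{thm2} shows that $T_F$ attains the boundary for these alternatives. Part (i) requires no sparsity, and it does not require $\betahat$ to be consistent.

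\section{Examples}
We first consider finitely many indices, as in most specifications used in practice. Recall that the mean is proportional to $x_1$. Fix $r$ and a bounded function $v_0(x_1,\ldots,x_r)$ with $Ev_0(W)=0$. Define
\[
k_*=\min\{k\geq1:E[v_0(W)W_1^k]\neq0\},\qquad
j_*=\min\{j\geq0:E[v_0(W)W_1^jW_{-1}]\neq0\},
\]
with $\min\emptyset=\infty$ and $\rho^\infty=0$.

\begin{cor}\label{cor1}
Let $\sigma_*^2=\sigma_0^2+\theta_nv_0$ with $0<\theta_n\leq1$, and suppose that Assumptions 1--3 hold with $L\geq L_0$. If
\begin{equation}
n\theta_n^2\rho^{k_*}+n\theta_n^4\rho^{2j_*+1} \label{finite}
\end{equation}
tends to infinity, the test with constant weights is consistent. If it tends to zero, the worst-case power of every test is at most its size plus $o(1)$. In particular, let $\theta_n=1$ and $m_*=\min(k_*,2j_*+1)$. Detection is possible if $p/n^{1+1/m_*}\to0$ and impossible if $p/n^{1+1/m_*}\to\infty$.
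\end{cor}

Table \ref{tab1} lists some cases. Every positive integer occurs as $m_*$, because a bounded function of $x_1$ can be chosen orthogonal to $1,\ldots,x_1^{m_*-1}$ but not to $x_1^{m_*}$. The fourth and sixth rows have the same U-shaped variance. It can be detected up to $p$ of order $n^{3/2}$ when its index is correlated with the mean, and not at all in our range when it is uncorrelated. The regression function, usually treated as a nuisance, is what locates the heteroskedasticity.

\begin{table}[ht]
\centering
\caption{Critical dimensions when the mean is $\tau x_1$ and $p\geq n^{1+\delta}$.}
\begin{tabular}{lccc}
\toprule
$\sigma_*(x)^2-2$ & $k_*$ & $j_*$ & Critical $p$\\ \midrule
$\tanh x_1$ & 1 & $\infty$ & $n^2$\\
$\tanh x_2$ & $\infty$ & 0 & $n^2$\\
$\tanh^2x_1$ & 2 & $\infty$ & $n^{3/2}$\\
$\tanh^2\{(x_1+x_2)/\sqrt2\}$ & 2 & 1 & $n^{3/2}$\\
$\tanh x_1\tanh x_2$ & $\infty$ & 1 & $n^{4/3}$\\
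$\tanh^2x_2$ & $\infty$ & $\infty$ & not detectable\\ \bottomrule
\end{tabular}
\label{tab1}
\end{table}

Variance functions of all the covariates behave differently. If $\sigma_*(x)^2=2+\tanh(\|x\|-\sqrt p)$, then $Ea_0^2$ is bounded away from zero. Hence $\Gamma_n$ is of order $n$, and detection is possible however large $p$ is.

For a second example, divide $(0,\infty)$ into $d\leq p-1$ intervals of equal probability for $R$. Let $\sigma_*(x)^2=2+\tanh x_{l+1}$ when $\|x\|$ lies in the $l$th interval. Then all $a_k$ vanish. Each $E[b_kb_k^T]$ is diagonal with at most $d$ nonzero entries, which are $O(1/d)$ and are of exact order $1/d$ when $k=0$. Hence $\Gamma_n$ is of order $n^2/(pd)$, and the critical dimension is $n^2/d$. Every exponent in $(1,2]$ arises in this way.

\section{Conclusion}
For Gaussian covariates with known covariance and $p\geq n^{1+\delta}$, we found the detection boundary of every variance function that is bounded above and below, at a signal strength of constant order. The boundary is for the worst case over rotations and over error distributions, and it is attained by statistics built from leverage, fitted values, and linear functions of the covariates. We have not treated non-Gaussian covariates or $p$ proportional to $n$. For an unknown covariance matrix, we have found the boundary only when the variance is a function of the mean.

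\section*{Appendix}
Throughout, $n$ is large. The positive constants $c$ and $C$ depend only on $\kappa,\delta,L$ and on fixed integers such as the order of a tensor. In the proof of Theorem \ref{thm2} they do not depend on $L$.

\subsection*{A. Preliminaries}
We use the following standard facts.

(F1) $P(R\notin\mathcal R)\leq2e^{-cp}$. For $N\leq p/4$, the smallest singular value of an $N\times p$ standard Gaussian matrix is at least $\sqrt p/4$ with probability at least $1-e^{-p/32}$ (\citealt{ds2001}, Theorem II.13).

(F2) The vector $Z=\sqrt pW/R$ is uniform on the sphere $\mathbb S$ of radius $\sqrt p$ and is independent of $R$. Every $F\in L^2(\mathbb S)$ has an orthogonal expansion $F(z)=\sum_{g\geq0}\zeta_g\cdot z^{\otimes g}$ into spherical harmonics, with symmetric traceless $\zeta_g$ and
\[
\zeta_g=\frac{E[F(Z)H_g(Z)]}{c_g},\qquad EF(Z)^2=\sum_gc_g\|\zeta_g\|^2,\qquad c_g=\prod_{i=0}^{g-1}\frac{(i+1)p}{p+2i}\in[1,g!].
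\]
The harmonics of degree $g$ form an irreducible representation of the orthogonal group, of dimension between $\binom{p+g-2}{g}$ and $p^g$. See \citet{dx2013}, Chapter 1.

(F3) A polynomial $q$ of degree $g$ satisfies $\|q(W)\|_{L^s}\leq(s-1)^{g/2}\|q(W)\|_{L^2}$ for $s\geq2$ (\citealt{j1997}, Theorem 5.10). If $q$ is homogeneous, then $q(W)=(R/\sqrt p)^gq(Z)$, so also $\|q(Z)\|_{L^s}\leq C_{s,g}\|q(Z)\|_{L^2}$.

(F4) If $q(x)=S\cdot x^{\otimes g}$, then $S\cdot H_g(x)$ is the harmonic projection of $q$, namely
\[
\sum_{j\leq g/2}\frac{(-1)^j\|x\|^{2j}(\nabla^2)^jq(x)}{2^jj!\prod_{i=1}^j(p+2g-2-2i)},
\]
where $\nabla^2$ is the Laplacian (\citealt{dx2013}, Section 1.2).

Let $\tilde a_k=E[v(W)H_k(W)\cdot e_1^{\otimes k}\mid R]$. Let $\tilde b_k$ consist of the last $p-1$ coordinates of $E[v(W)H_{k+1}(W)[e_1,\ldots,e_1]\mid R]$, with $k$ copies of $e_1$. Applying (F4) to $x_1^k$ and to $x_1^kx_l$, $l\geq2$, gives
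\begin{equation}
\tilde a_k=\sum_{j\leq k}\alpha_{kj}(R)a_j,\qquad \tilde b_k=\sum_{j\leq k}\alpha'_{kj}(R)b_j,\qquad \alpha_{kk}=\alpha'_{kk}=1. \label{tri}
\end{equation}
Here $\alpha_{kj}$ and $\alpha'_{kj}$ are polynomials in $R^2/p$ with bounded coefficients. For $R\in\mathcal R$ and $k\leq K$, both triangular systems and their inverses are therefore bounded.

By the Cauchy--Schwarz inequality, $a_k^2+\|b_k\|^2\leq CE[W_1^{2k}\mid R](1+R^2/p)$. With (F1), this gives
\begin{equation}
E[a_k^2+\|b_k\|^2]\leq C,\qquad E[(a_k^2+\|b_k\|^2)1\{R\notin\mathcal R\}]\leq C/p. \label{off}
\end{equation}
We also use that $0\preceq A\preceq A'$ implies $\|A\|\leq\|A'\|$, and that $(\sum_{j\leq k}u_j)(\sum_{j\leq k}u_j)^T\preceq(k+1)\sum_{j\leq k}u_ju_j^T$.

\subsection*{B. The upper bound}
\begin{proof}[Proof of Theorem \ref{thm1}]
We first show that
\begin{equation}
\Var T_{1k}+\Var T_{2k}\leq C\qquad\text{uniformly on }\mathcal P_0\cup\mathcal P_1. \label{varbound}
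\end{equation}
We have $E\betahat_j=\beta_0$ and $\Cov(\betahat_j)\preceq m^{-1}E[Y_i^2X_iX_i^T]\preceq CI_p/n$. The tensor $U_k=\betahat_1\otimes\cdots\otimes\betahat_k$ has covariance $\{\beta_0\beta_0^T+\Cov(\betahat_1)\}^{\otimes k}-(\beta_0\beta_0^T)^{\otimes k}$. Hence
\begin{equation}
EU_k=\beta_0^{\otimes k},\qquad E\|U_k\|^2\leq C\rho^{-k},\qquad\|\Cov(U_k)\|_{\op}\leq C/n. \label{U}
\end{equation}

Call $h$ admissible if it vanishes for $\|x\|\notin\mathcal R$ and its restriction to each sphere is a harmonic of degree at most $K+1$. Since $E[Y_i^2\mid X_i]=(X_i^T\beta_0)^2+\sigma(X_i)^2$, we have $E\hat\theta(h)=\Cov(h(W),\sigma(W)^2)$. Also $E[Y_i^4\mid X_i]\leq C\{1+(X_i^T\beta_0)^4\}$. The Cauchy--Schwarz inequality and (F3), applied on each sphere, bound the variance of the first term of \eqref{theta} by $CEh(W)^2/n$. Since $\Var(W^TAW)\leq2\|A\|^2$ for every matrix $A$, we have $\|\Cov(h(W),WW^T)\|^2\leq2Eh(W)^2$. So \eqref{U} with $k=2$ bounds the variance of the second term in the same way. Therefore
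\begin{equation}
|E\hat\theta(h)|^2\leq CEh(W)^2,\qquad\Var\hat\theta(h)\leq CEh(W)^2/n. \label{thetavar}
\end{equation}

Now let $h$ take values in tensors of order $k$. Suppose that $h\cdot S$ is admissible and that $E(h(W)\cdot S)^2\leq c_h\|S\|^2$ for all $S$. Then $\|E\hat\theta(h)\|^2\leq Cc_h$. Conditioning on $U_k$, which is independent of $\hat\theta(h)$, and using \eqref{U} and \eqref{thetavar}, we obtain
\begin{equation}
|E\{\hat\theta(h)\cdot U_k\}|^2\leq Cc_h,\qquad\Var\{\hat\theta(h)\cdot U_k\}\leq\frac{Cc_h}{n\rho^k}. \label{contract}
\end{equation}
For $h=H_k\psi_k$, (F2) allows $c_h=C$, so $\Var T_{1k}\leq C$. Next let $\Phi=E\phi_k(R)\phi_k(R)^T$. For a matrix $A$ of the same shape as $\hat G_k$, the variable $A\cdot\hat G_k$ corresponds to $h=H_{k+1}[A\phi_k]$, and we may take $c_h=C\tr(A\Phi A^T)$. Thus $\|E\hat G_k\|\leq C$ and $\Cov(\hat G_k)\preceq C(n\rho^k)^{-1}I_p\otimes\Phi$. By the independence of the two halves,
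\[
\Var(\hat G_k\cdot\hat G_k')\leq\|\Cov(\hat G_k)\|^2+2\|\Cov(\hat G_k)\|_{\op}\|E\hat G_k\|^2\leq\frac{Cp}{n^2\rho^{2k}}+\frac{C}{n\rho^k}.
\]
Multiplying by $n\rho^{2k+1}$ proves \eqref{varbound}. Under $\mathcal P_0$ all the means vanish, so Chebyshev's inequality gives (i).

Under $\mathcal P_1$, the identity $H_k(Qx)=Q^{\otimes k}H_k(x)$ yields
\begin{equation}
ET_{1k}=\sqrt{n\rho^k}\,\tau^kE[\tilde a_k\psi_k(R)],\qquad
ET_{2k}\geq\sqrt{n\rho^{2k+1}}\,\tau^{2k}\|E[\tilde b_k\phi_k(R)^T]\|^2. \label{means}
\end{equation}
Put $\tilde A_k=E[\tilde a_k^21_{\mathcal R}(R)]$ and $\tilde B_k=E[\tilde b_k\tilde b_k^T1_{\mathcal R}(R)]$. Choose
\[
\psi_k=\tilde a_k1_{\mathcal R}/\tilde A_k^{1/2},\qquad\phi_k=\tilde b_k1_{\mathcal R}/\|\tilde B_k\|^{1/2},
\]
with $0/0=0$. Then, by the inverse of \eqref{tri}, by \eqref{off}, and because $\rho\leq1$,
\[
\sum_k\{(ET_{1k})^2+(ET_{2k})^2\}\geq cn\sum_k\{\rho^k\tilde A_k+\rho^{2k+1}\|\tilde B_k\|^2\}\geq c\Gamma_n-Cn/p.
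\]
Together with \eqref{varbound}, this proves (ii).

For the constant weights, \eqref{tri}, \eqref{off}, and $E(R^2/p-1)^2=2/p$ give
\[
E[\tilde a_k1_{\mathcal R}(R)]=\sum_{j\leq k}\alpha_{kj}(\sqrt p)Ea_j+O(p^{-1/2}),
\]
and likewise, in norm, for $\tilde b_k$. By \eqref{means}, the sum of the squared means is at least $c\Gamma_n^0-Cn/p$. This proves the first part of (iii).

For the second part, a rotation fixing $e_1$ makes $v$ a function of $x_1,\ldots,x_r$ with $r$ bounded. By symmetry, only the first $r-1$ coordinates of $b_k$ can be nonzero. A function $G$ of $W_1,\ldots,W_r$ has the same conditional mean given $R$ as the average of its $\lfloor p/r\rfloor$ independent copies on disjoint sets of coordinates. Hence $\Var(E[G\mid R])\leq\Var(G)/\lfloor p/r\rfloor$. Therefore $\Var a_k+E\|b_k-Eb_k\|^2=O(1/p)$, and $\Gamma_n=\Gamma_n^0+O(n/p)$.
\end{proof}

\subsection*{C. The lower bound}
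We join a null model to an alternative by a path and draw $Q$ at random. Lemma \ref{lem:info} reduces the Fisher information along the path to the information in one observation. Lemma \ref{lem:pair} constructs the path. Lemmas \ref{lem:high}--\ref{lem:moment} bound how much the remaining observations reveal about $Q$.

The first lemma does not use the regression model. Its proof, which removes an observation and telescopes over the sample size, is in the spirit of the cavity arguments of \citet{m2008}.

\begin{lem}\label{lem:info}
Let $D_1,D_2,\ldots$ be independent and identically distributed given a random element $Q$. Let $\eta_i=\eta(Q,D_i)$ be square integrable with $E[\eta_i\mid Q]=0$. Write $E_N$ for the expectation given $D_1,\ldots,D_N$, and put
\[
\mathcal I_N=E\Bigl(\sum_{i=1}^NE_N\eta_i\Bigr)^2,\qquad\mathcal J_N=E(E_N\eta_1)^2.
\]
Then $\sum_{j=1}^N\mathcal I_j/j\leq N\mathcal J_N$, and $\mathcal I_n\leq3n\mathcal J_{2n}$.
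\end{lem}

\begin{proof}
Let $N\geq2$ and $s_i=E_N\eta_i$. Let $s_1'$ be the conditional mean of $\eta_1$ given the first $N$ observations except $D_2$. Define $s_2'$ symmetrically, omitting $D_1$. The variable $\eta_1$ has mean zero given $Q,D_2,\ldots,D_N$, so $E[s_1s_2']=E[\eta_1s_2']=0$. Likewise $E[s_1's_2]=0$. Given $Q,D_3,\ldots,D_N$, the variables $s_1'$ and $s_2'$ are independent and identically distributed, so $E[s_1's_2']\geq0$. Hence
\[
E[s_1s_2]\leq E[(s_1-s_1')(s_2-s_2')]\leq E(s_1-s_1')^2=\mathcal J_N-\mathcal J_{N-1}.
\]
By exchangeability,
\[
\mathcal I_N/N=\mathcal J_N+(N-1)E[s_1s_2]\leq N\mathcal J_N-(N-1)\mathcal J_{N-1}.
\]
Summing and using $\mathcal I_1=\mathcal J_1$ gives the first claim. Since $E_N\eta_{N+1}=0$, the sequence $\sum_{i\leq N}E_N\eta_i$ is a martingale, and $\mathcal I_N$ is nondecreasing. The second claim follows from $\sum_{j=n}^{2n}1/j\geq\log2>2/3$.
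\end{proof}

Dividing $Y_i$ by $\sigma_0$ and replacing $\kappa$ by $\kappa^2$, we may assume that $\sigma_0=1$. This changes $\Gamma_n$ by a bounded factor, and it gives $\kappa-1\leq v\leq1/\kappa$. Let $\lambda_s(y)=e^{-|y|/s}/(2s)$ be the Laplace density with variance $2s^2$.

\begin{lem}\label{lem:pair}
There exist $s_1\geq1/\kappa$, a mixture $f$ of three centered Laplace densities with variance one, and a function $\chi$, all depending only on $\kappa$ and $K$, such that $c\lambda\leq f\leq C\lambda$ and $|\chi|\leq C\lambda$ for $\lambda=\lambda_{s_1}$. Moreover, there is a function $d(x,y)$ with the following properties.
\begin{enumerate}
\item[(a)] $\int d(x,y)\,dy=\int y\,d(x,y)\,dy=0$ and $\int y^2d(x,y)\,dy=v(x)$.
\item[(b)] $c\lambda(y-\tau x_1)\leq f(y-\tau x_1)+d(x,y)\leq C\lambda(y-\tau x_1)$.
\item[(c)] For $R\in\mathcal R$ and $k\leq K$,
\[
E[d(W,y)W_1^k\mid R]=\chi(y)a_k,\qquad E[d(W,y)W_1^kW_{-1}\mid R]=\chi(y)b_k.
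\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $s_1>s_2\geq1/\kappa$ be chosen below. Put $D=2(s_1^2-s_2^2)$ and $\chi=(\lambda_{s_1}-\lambda_{s_2})/D$. Every translate of $\chi$ has moments $0,0,1$ of orders $0,1,2$. If $\|x\|\notin\mathcal R$ or $x_{-1}=0$, set $d(x,y)=v(x)\chi(y-\tau x_1)$.

Otherwise, write $v=v^++v^-$, where $v^+$ is even and $v^-$ is odd in $x_{-1}$. We construct $d^\pm$ from $v^\pm$ and put $d=d^++d^-$. Fix $R=\|x\|\in\mathcal R$ and $\vartheta=x_{-1}/\|x_{-1}\|$, and regard $v^\pm$ as a function $\bar v$ of $w=x_1$, extended by zero for $|w|\geq R$. Use the weight
\[
\omega(w)=(1-w^2/R^2)_+^{(p-3)/2}\ \text{ for }v^+,\qquad\omega(w)=(1-w^2/R^2)_+^{(p-2)/2}\ \text{ for }v^-.
\]
In both cases $(\log\omega)''\leq-1/8$ on $(-R,R)$, so $\omega(j+s)\leq\omega(j)e^{-s^2/16}$ for $j,s\geq0$.

For an integer $1\leq j<R$, let $\pi_j$ be the function supported on $(j-1,j]$ such that $\pi_j\omega$ is a polynomial of degree at most $K$ there and
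\[
\int\pi_j(w)(w-j)^k\omega(w)\,dw=\int_j^\infty\bar v(w)(w-j)^k\omega(w)\,dw,\qquad k=0,\ldots,K.
\]
The right-hand sides are at most $C\omega(j)$ in absolute value, and $\omega\geq\omega(j)$ on $(j-1,j]$. Hence $|\pi_j|\leq C$. For $j\geq R$, put $\pi_j=0$. The function $V_j=\bar v1\{w>j\}-\pi_j$ is orthogonal, with weight $\omega$, to all polynomials of degree at most $K$. Define $V_{-j}=\bar v1\{w<-j\}-\pi_{-j}$ in the same way on the negative axis, and set
\begin{align*}
d^\pm=\bar v(w)\chi(y)&+\sum_{j\geq1}V_j(w)\{\chi(y-\tau j)-\chi(y-\tau(j-1))\}\\
&+\sum_{j\geq1}V_{-j}(w)\{\chi(y+\tau j)-\chi(y+\tau(j-1))\}.
\end{align*}
Property (a) is immediate.

Given $R$ and $\vartheta$, the density of $W_1$ is proportional to the first weight, and $W_{-1}=(R^2-W_1^2)^{1/2}\vartheta$. So the first identity in (c) holds for $(d^+,v^+)$ and the second for $(d^-,v^-)$. The construction is linear, so $d^+$ is even and $d^-$ is odd in $\vartheta$. The two remaining contributions therefore vanish, which proves (c).

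For $w\in(j-1,j]$ with $j\geq1$, the sum telescopes to
\[
d^\pm=\bar v(w)\chi(y-\tau(j-1))-\pi_j(w)\{\chi(y-\tau j)-\chi(y-\tau(j-1))\},
\]
and similarly for $w\leq0$. Each argument is within $\tau\leq s_2$ of $y'=y-\tau x_1$. Therefore
\[
|d(x,y)-v(x)\chi(y')|\leq\frac{C'}{s_2}\,\frac{\lambda_{s_1}(y')+\lambda_{s_2}(y')}{D},
\]
where $C'$ depends only on $\kappa$ and $K$. Choose $s_2$ with $C'/s_2\leq\kappa/4$. As $s_1\to\infty$, the function
\[
f_0=\{(1-\kappa/2)\lambda_{s_1}+(2/\kappa)\lambda_{s_2}\}/D
\]
has mass tending to zero and second moment tending to $1-\kappa/2$. Fix $s_1$ so that the mass is below $1/2$ and the second moment is below one. Then $f=f_0+(1-\int f_0)\lambda_{s_3}$ has variance one for some $s_3\in(0,1]$. Finally,
\[
D\{f(y')+d(x,y)\}\geq(1-3\kappa/4+v)\lambda_{s_1}(y')+(2/\kappa-v-\kappa/4)\lambda_{s_2}(y')\geq\frac\kappa4\lambda_{s_1}(y').
\]
All the upper bounds follow from $\lambda_{s_2}+\lambda_{s_3}\leq C\lambda_{s_1}$.
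\end{proof}

Let $\mu$ be the product of $N(0,I_p)$ and $\lambda(y)\,dy$. For $t\in[0,1]$, put
\[
\ell(x,y)=\frac{f(y-\tau x_1)+t\,d(x,y)}{\lambda(y)},\qquad\dot\ell(x,y)=\frac{d(x,y)}{\lambda(y)}.
\]
By Lemma \ref{lem:pair}, uniformly in $t$,
\begin{equation}
ce^{-|x_1|}\leq\ell\leq Ce^{|x_1|},\qquad|\dot\ell|\leq C\ell. \label{ell}
\end{equation}
Draw $Q$ from the Haar measure on the orthogonal group. Given $Q$, let $D_i=(X_i,Y_i)$ be independent with $\mu$-density $\ell(Q^Tx,y)$. We keep the notation $E_N$ of Lemma \ref{lem:info}. Two properties will be used repeatedly.
\begin{itemize}
\item $Q$ is independent of $(X_1,X_2,\ldots)$.
\item The posterior of $Q$ given $D_1,\ldots,D_N$ is invariant under $Q\mapsto VQ$ for $V\in\mathcal G_N$, the group of orthogonal matrices that fix $X_1,\ldots,X_N$.
\end{itemize}
Let $\Pi_N$ be the projection onto the span of $X_1,\ldots,X_N$.

Write $x=Rz/\sqrt p$ with $z\in\mathbb S$. Under $\mu$, the variable $z$ is uniform and independent of $(R,y)$. We write $dz$ for the law of $z$ and $\nu$ for the law of $(R,y)$. For fixed $(R,y)$, expand
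\[
\ell=\sum_g\zeta_g\cdot z^{\otimes g},\qquad\dot\ell=\sum_g\dot\zeta_g\cdot z^{\otimes g}.
\]
By (F1), (F2), and \eqref{ell},
\begin{equation}
\sum_g\int(\|\zeta_g\|^2+\|\dot\zeta_g\|^2)\,d\nu\leq C,\qquad\sum_g\int_{R\notin\mathcal R}\|\dot\zeta_g\|^2\,d\nu\leq C/p. \label{zeta}
\end{equation}

The next lemma shows that posterior averaging removes high degrees.

\begin{lem}\label{lem:high}
Let $N\leq2n$ and $k\geq0$. Let $F:\mathbb S\to(\R^p)^{\otimes k}$ be square integrable and orthogonal to all polynomials of degree less than $(k+1)K$. Then
\[
E\int\bigl\|E_N[Q^{\otimes k}F(Q^Tz)]\bigr\|^2dz\leq\frac Cp\int\|F\|^2dz.
\]
\end{lem}

\begin{proof}
Rotations preserve degrees, so we may assume that $F$ is a harmonic of one degree $g\geq G=(k+1)K$, provided that the constant does not depend on $g$. Let $\hat F(z)=E_N[Q^{\otimes k}F(Q^Tz)]$. Then $\hat F(Vz)=V^{\otimes k}\hat F(z)$ for $V\in\mathcal G_N$. So the coordinates of $\hat F$ span a $\mathcal G_N$-invariant space of dimension at most $p^k$.

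Write $z=(z',z'')$ in orthonormal coordinates for the range of $\Pi_N$ and its complement. The homogeneous polynomials of degree $g$ are the direct sum, over $|\alpha|+2j+i=g$, of the spaces $(z')^\alpha\|z''\|^{2j}\mathcal H_i$, where $\mathcal H_i$ denotes the harmonics of degree $i$ in $z''$. Each such space is irreducible under $\mathcal G_N$. For $i>k$, its dimension is at least $\binom{p-N+i-2}{i}>p^k$. Hence the coordinates of $\hat F$ have no component with $i>k$. They lie in a space $\mathcal W$ of harmonics of degree $g$ that depends only on $X_1,\ldots,X_N$ and has dimension at most $(k+1)p^k\binom{N+g}{g}$.

Let $P_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$, applied coordinatewise. By Jensen's inequality,
\[
E\int\|\hat F\|^2dz\leq E\int\|P_{\mathcal W}(F\circ Q^T)\|^2dz.
\]
The matrix $Q$ is Haar distributed and independent of $\mathcal W$. By Schur's lemma, the right-hand side equals $\int\|F\|^2dz$ times the ratio of $\dim\mathcal W$ to the dimension of all harmonics of degree $g$. This ratio is at most
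\[
(k+1)p^k\prod_{i=1}^g\frac{N+i}{p-2+i}\leq(k+1)p^k\Bigl(\frac{N+G}{p-2}\Bigr)^G\leq Cp^k\rho^G\leq\frac Cp.\qedhere
\]
\end{proof}

From now on, $N=2n$. The next lemma separates the last observation from the others.

\begin{lem}\label{lem:one}
For $h:\R^p\times\R\to(\R^p)^{\otimes k}$, let $A_h(x,y)=E_{N-1}[Q^{\otimes k}(h\ell)(Q^Tx,y)]$. Then
\[
E\bigl\|E_N[Q^{\otimes k}h(Q^TX_N,Y_N)]\bigr\|^2\leq CE\int\|A_h\|^2d\mu+\frac Cp\|h\|_{L^8(\mu)}^2.
\]
\end{lem}

\begin{proof}
Let $\Lambda(x,y)=E_{N-1}\ell(Q^Tx,y)$ be the predictive density of $D_N$. By Bayes' formula, the left-hand side equals $E\int\|A_h\|^2\Lambda^{-1}d\mu$. Put $u=Qe_1$ and $\Pi=\Pi_{N-1}$. By \eqref{ell} and Jensen's inequality, $\Lambda\geq ce^{-3}$ outside the set
\[
\mathcal B=\{(x,y):E_{N-1}(u^Tx)^2>9\}.
\]
The matrix $E_{N-1}[uu^T]$ has trace one and commutes with $\mathcal G_{N-1}$. It is therefore block diagonal, and it is a multiple of the identity on the complement of the range of $\Pi$. Hence
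\[
E_{N-1}(u^Tx)^2\leq E_{N-1}(x^T\Pi u)^2+2\|x\|^2/p.
\]
Since $u$ is independent of $\Pi$, the variable $\|\Pi u\|^2$ has a beta distribution, and $E\|\Pi u\|^{4K}\leq C\rho^{2K}\leq C/p^2$. Markov's inequality and (F1) give $E\mu(\mathcal B)\leq C/p^2$.

On $\mathcal B$ we use $\|A_h\|^2/\Lambda\leq E_{N-1}[(\|h\|^2\ell)(Q^Tx,y)]$. By the Cauchy--Schwarz inequality and \eqref{ell}, the contribution of $\mathcal B$ is at most
\[
\{E\mu(\mathcal B)\}^{1/2}\Bigl(\int\|h\|^4\ell^2d\mu\Bigr)^{1/2}\leq\frac Cp\|h\|_{L^8(\mu)}^2.\qedhere
\]
\end{proof}

For a tensor $S$ of order $k$, define
\[
M(S)=E\|E_N[Q^{\otimes k}S]\|^2.
\]
Replacing $E_N$ by $E_{N-1}$ can only decrease this quantity. A \emph{partial trace} of $S$ contracts a possibly empty set of disjoint pairs of its slots. Let $\|S\|_*$ be the largest norm of a partial trace. When convenient, we view a tensor of order $k\geq1$ as a $p\times p^{k-1}$ matrix. Thus $\zeta_g^TS$ contracts the first slots of $\zeta_g$ and $S$; we set it to zero for $g=0$. Because $\zeta_g$ is traceless,
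\begin{equation}
\|\zeta_g^TS\|_*\leq\|S\otimes\zeta_g\|_*\leq\|S\|_*\|\zeta_g\|. \label{star}
\end{equation}

Define positive semidefinite $p\times p$ matrices by
\begin{equation}
\Delta_0=0,\qquad\Delta_{i+1}=\rho\sum_{g\geq1}\int\zeta_g\,\Delta_i^{\otimes(g-1)}\zeta_g^T\,d\nu, \label{se}
\end{equation}
with $\Delta^{\otimes0}=1$. This recursion resembles the state evolution of message passing algorithms (\citealt{bm2011}). By induction and \eqref{zeta}, $\Delta_i\preceq\Delta_{i+1}$ and $\tr\Delta_i\leq C_0\rho\leq1/2$ for a constant $C_0$.

\begin{lem}\label{lem:moment}
For every fixed $k$ and every tensor $S$ of order $k$,
\[
M(S)\leq C\bigl\{S\cdot\Delta_K^{\otimes k}S+\|S\|_*^2/p\bigr\}.
\]
\end{lem}

\begin{proof}
We first derive a recursive inequality for $k\geq1$. Put $\hat S=E_N[Q^{\otimes k}S]$, $\Pi=\Pi_N$, and $\Pi^\perp=I_p-\Pi$. These projections act on the first slot.

\emph{Step 1: $\hat S$ is controlled by its part in the span of the data.}
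Let $(o_a)$ be an orthonormal basis of the range of $\Pi^\perp$, and let $J_{ab}=o_ao_b^T-o_bo_a^T$. Write $J_{ab}^{(i)}$ for its action on slot $i$. The tensor $\hat S$ is invariant under $\mathcal G_N$, so $\sum_{i=1}^kJ_{ab}^{(i)}\hat S=0$. Direct calculation gives
\begin{gather*}
\sum_{a<b}J_{ab}^TJ_{ab}=(p-N-1)\Pi^\perp,\\
\sum_{a<b}J_{ab}^T\otimes J_{ab}=\sum_{a,b}o_bo_a^T\otimes o_ao_b^T-\Bigl(\sum_ao_a\otimes o_a\Bigr)\Bigl(\sum_ao_a\otimes o_a\Bigr)^T.
\end{gather*}
The first operator on the last right-hand side projects both slots by $\Pi^\perp$ and exchanges them. Applied to slots $1$ and $i$, its quadratic form at $\hat S$ is at least $-\|\Pi^\perp\hat S\|^2$. Take the inner product of the invariance identity with $J_{ab}^{(1)}\hat S$ and sum over $a<b$. This yields
\[
(p-N-k)\|\Pi^\perp\hat S\|^2\leq\sum_{i=2}^k\|\tr_{1i}(\Pi^\perp\hat S)\|^2,
\]
where $\tr_{1i}$ contracts slots $1$ and $i$. Traces commute with rotations, so $\|\tr_{1i}\hat S\|\leq\|S\|_*$. Also $\|\tr_{1i}(\Pi\hat S)\|^2\leq N\|\Pi\hat S\|^2$, because $\Pi$ has rank $N$. Therefore
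\[
\|\hat S\|^2\leq C\|\Pi\hat S\|^2+C\|S\|_*^2/p.
\]

Let $Z_i=\sqrt pX_i/\|X_i\|$. By (F1), outside an event of probability at most $C/p$, the matrix with rows $Z_1^T,\ldots,Z_N^T$ has smallest singular value at least $\sqrt p/8$. In that case $\|\Pi\hat S\|^2\leq64p^{-1}\sum_i\|\hat S[Z_i]\|^2$. Since always $\|\hat S\|\leq\|S\|$, exchangeability gives
\begin{equation}
M(S)\leq C\rho\,E\|\hat S[Z_N]\|^2+C\|S\|_*^2/p. \label{step1}
\end{equation}

\emph{Step 2: expansion in the last observation.}
We have $\hat S[Z_N]=E_N[Q^{\otimes(k-1)}S[Q^TZ_N]]$. Apply Lemma \ref{lem:one} to $h=S[z]$, whose $L^8$ norm is at most $C\|S\|$ by (F3). Split $\ell=\ell_\leq+\ell_>$ into the degrees at most $kK$ and the rest.

By (F3) and \eqref{ell}, $\|\ell_>\|_{L^4(\mu)}\leq C$, and so $\|h\ell_>\|_{L^2(\mu)}\leq C\|S\|$. For each $(R,y)$, the function $h\ell_>$ is orthogonal to all polynomials of degree less than $kK$. By Lemma \ref{lem:high}, it contributes at most $C\|S\|^2/p$.

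The term of degree $g\leq kK$ contributes to $A_h$ the tensor $B_g=E_{N-1}[Q^{\otimes(k+g)}(S\otimes\zeta_g)]$, evaluated at $z$ in the first slot of $S$ and in all slots of $\zeta_g$. Replacing $z$ by $W$ does not decrease the second moment, because $ER^{2(g+1)}\geq p^{g+1}$. By Wick's formula, that moment is at most $C$ times the sum of the squared norms of the partial traces of $B_g$ within these $g+1$ slots. As $\zeta_g$ is symmetric and traceless, the only nonzero ones come from $S\otimes\zeta_g$ and $\zeta_g^TS$. With \eqref{step1}, we obtain
\begin{equation}
M(S)\leq C\rho\sum_{g\leq kK}\int\{M(S\otimes\zeta_g)+M(\zeta_g^TS)\}\,d\nu+C\|S\|_*^2/p. \label{rec}
\end{equation}

\emph{Step 3: iteration.}
We claim that for all $i$ and $k$,
\begin{equation}
M(S)\leq C_{i,k}\bigl\{S\cdot\Delta_i^{\otimes k}S+(\rho^i+1/p)\|S\|_*^2\bigr\}. \label{ind}
\end{equation}
This is trivial if $i=0$ or $k=0$. Suppose that it holds for $i$ and all orders, and insert it into \eqref{rec}. By \eqref{zeta} and \eqref{star}, the remainders sum to at most $C(\rho^{i+1}+1/p)\|S\|_*^2$. The main terms from $S\otimes\zeta_g$ sum to at most $C\rho\,S\cdot\Delta_i^{\otimes k}S$. By \eqref{se}, those from $\zeta_g^TS$ sum to at most
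\[
C\rho\sum_{g\geq1}\int S\cdot\bigl\{(\zeta_g\Delta_i^{\otimes(g-1)}\zeta_g^T)\otimes\Delta_i^{\otimes(k-1)}\bigr\}S\,d\nu
=C\,S\cdot(\Delta_{i+1}\otimes\Delta_i^{\otimes(k-1)})S.
\]
Since $\Delta_i\preceq\Delta_{i+1}$, this proves \eqref{ind} for $i+1$. Take $i=K$ and use $\rho^K\leq1/p$. Only finitely many orders enter for a given $k$, so one lower bound on $n$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Consider the conditional density $f(y-\tau x_1)+t\,d(x,y)$, with $x$ replaced by $Q^Tx$. By Lemma \ref{lem:pair}(a), it has mean $\tau x^TQe_1$ and variance $1+tv(Q^Tx)$. The error density lies between $c\lambda$ and $C\lambda$, so Assumption 1 holds with some $L_0(\kappa,\delta)$. Thus $t=0$ gives a member of the reduced class $\mathcal P_0$, and $t=1$ gives a member of $\mathcal P_1$.

Let $q_t$ be the $\mu^{\otimes n}$-density of $(D_1,\ldots,D_n)$ after averaging over $Q$. Put $\eta(Q,x,y)=(\dot\ell/\ell)(Q^Tx,y)$. This function is bounded and has mean zero given $Q$, and $\partial_t\log q_t=\sum_{i\leq n}E_n\eta_i$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:info},
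\begin{equation}
\int|q_1-q_0|\,d\mu^{\otimes n}\leq\int_0^1\sqrt{\mathcal I_n}\,dt\leq\sup_t\sqrt{3n\mathcal J_N}. \label{tv}
\end{equation}
Set
\[
A=\sum_{k\leq K}\rho^kEa_k^2,\qquad B=\sum_{k\leq K}\rho^k\|E[b_kb_k^T]\|.
\]
Then $B\leq C$ and $nA+n\rho B^2\leq C\Gamma_n$. It suffices to prove that, uniformly in $t$,
\begin{equation}
\mathcal J_N\leq C(A+\rho B^2+1/p). \label{goal}
\end{equation}

Apply Lemma \ref{lem:one} with $k=0$ and $h=\dot\ell/\ell$. Use Lemma \ref{lem:high} for the degrees of $\dot\ell$ above $K$. For the other degrees, use (F2) and Lemma \ref{lem:moment}, noting that $\|\dot\zeta_g\|_*=\|\dot\zeta_g\|$. This gives
\begin{equation}
\mathcal J_N\leq C\sum_{g\leq K}\int\dot\zeta_g\cdot\Delta_K^{\otimes g}\dot\zeta_g\,d\nu+C/p. \label{J}
\end{equation}

For $g\geq1$, let $\gamma_g$ consist of the last $p-1$ coordinates of $\dot\zeta_g[e_1,\ldots,e_1]$, with $g-1$ copies of $e_1$. The corresponding vector for $\zeta_g$ is $t\gamma_g$, because $\ell-t\dot\ell$ is even in $x_{-1}$. Let $R\in\mathcal R$ and $g\leq K$. By (F2), (F4), and Lemma \ref{lem:pair}(c),
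\[
\dot\zeta_g\cdot e_1^{\otimes g}=\omega_g\tilde a_g,\qquad\gamma_g=\omega_g\tilde b_{g-1},\qquad\text{where }\ \omega_g=\frac{(\sqrt p/R)^g\chi(y)}{c_g\lambda(y)}
\]
is bounded. Hence \eqref{tri} and \eqref{zeta} imply, for $g\leq K$,
\begin{equation}
\rho^g\int(\dot\zeta_g\cdot e_1^{\otimes g})^2d\nu\leq C(A+1/p),\qquad
\rho^{g-1}\Bigl\|\int\gamma_g\gamma_g^Td\nu\Bigr\|\leq C(B+1/p). \label{vis}
\end{equation}

Let $\Omega_i$ be the lower right $(p-1)\times(p-1)$ block of $\Delta_i$. Since $\Delta_i$ is positive semidefinite with trace at most $C_0\rho\leq1/2$,
\begin{equation}
\Delta_i\preceq\begin{pmatrix}2C_0\rho&0\\0&2\Omega_i\end{pmatrix}\preceq I_p. \label{block}
\end{equation}
Consequently, $\Delta_i^{\otimes(g-1)}\preceq(2C_0\rho)^{g-1}(e_1e_1^T)^{\otimes(g-1)}+2\|\Omega_i\|I$ for every $g\geq1$. Insert this into \eqref{se} and take the lower right block. Bound the first part by \eqref{vis} for $g\leq K$, and by \eqref{zeta} and $\rho^K\leq1/p$ for $g>K$. Bound the second part by \eqref{zeta}. We find
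\[
\|\Omega_{i+1}\|\leq C\rho\,(B+1/p+\|\Omega_i\|),\qquad\text{and hence}\qquad\|\Omega_K\|\leq C\rho(B+1/p).
\]

Finally, use \eqref{block} in \eqref{J}, and expand the tensor power according to whether $\Omega_K$ appears zero times, once, or at least twice. For $1\leq g\leq K$,
\[
\dot\zeta_g\cdot\Delta_K^{\otimes g}\dot\zeta_g\leq C\bigl\{\rho^g(\dot\zeta_g\cdot e_1^{\otimes g})^2+\rho^{g-1}\gamma_g^T\Omega_K\gamma_g+\|\Omega_K\|^2\|\dot\zeta_g\|^2\bigr\}.
\]
For $g=0$, only the first term is present. Integrating and using \eqref{vis}, we obtain
\[
\mathcal J_N\leq C\bigl\{A+\|\Omega_K\|(B+1/p)+\|\Omega_K\|^2+1/p\bigr\}\leq C(A+\rho B^2+1/p),
\]
which is \eqref{goal}. The smallest power of $\varphi$ on $\mathcal P_1$ is at most $\int\varphi q_1$, and its size is at least $\int\varphi q_0$. So \eqref{tv} gives \eqref{lower}.
\end{proof}

\subsection*{D. Remaining proofs}
\begin{proof}[Proof of Theorem \ref{thm3}]
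The covariate vectors are almost surely linearly independent, and $P(Y_i\neq0)\geq(EY_i^2)^2/EY_i^4\geq c$. So $\betahat\neq0$ with probability tending to one. Condition on the first half, and let $m$ now denote the size of the second half.

The statistic $T_F$ is unchanged if all $F_i$ or all $Y_i$ are rescaled. We may therefore take $F_i\sim N(0,1)$ and write $Y_i=c_FF_i+u_i$ with $Eu_i^2=1$. Here $u_i=G_i+\epsilon_i$, and $G_i$ is a linear function of $X_i$ that is independent of $F_i$. In both (i) and (ii),
\[
E[u_i\mid F_i]=0,\qquad E[u_i^2\mid F_i]=EG_i^2+E[\sigma(X_i)^2\mid F_i],\qquad E[u_i^6\mid F_i]\leq C.
\]
The least squares slope has error $O_p(m^{-1/2})$, and $E[(h_i-Eh_i)F_iu_i]=0$. Let $\Psi_i^0=(h_i-Eh_i)(u_i^2-1)$, which has bounded third moments. Expanding $\hat u_i^2$ and using the law of large numbers gives
\begin{equation}
\frac1{\sqrt m}\sum_i\Psi_i=\frac1{\sqrt m}\sum_i\Psi_i^0+o_p(1),\qquad
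\frac1m\sum_i\Psi_i\Psi_i^T=E[\Psi_i^0(\Psi_i^0)^T]+o_p(1). \label{exp}
\end{equation}

Under $H_0$, we have $E\Psi_i^0=0$. Write $s^2=E\epsilon_i^2$ and $\omega^2=EG_i^2=1-s^2$. Then
\[
E[(u_i^2-1)^2\mid F_i]=E[(\epsilon_i^2-s^2+2G_i\epsilon_i)^2\mid F_i]+2\omega^4\geq(s^2L^{-1/2}-2\omega s)_+^2+2\omega^4\geq c.
\]
The eigenvalues of $E[\Psi_i^0(\Psi_i^0)^T]$ therefore lie in $[c,C]$. Lyapunov's central limit theorem and \eqref{exp} prove (i). All the bounds are uniform in the first half.

In (ii), we have $\beta_0^T\Sigma\betahat=\beta_0^T\Sigma^2\beta_0+O_p(n^{-1/2})$ and $\betahat^T\Sigma\betahat=O_p(1/\rho)$. So the conditional correlation $\hat r$ between $F_i$ and $X_i^T\beta_0$ satisfies $\rho/\hat r^2=O_p(1)$. Let $\mathrm{He}_k$ be the Hermite polynomials. Up to the bounded factor from rescaling $Y_i$, Mehler's formula gives
\[
\Cov(\mathrm{He}_k(F_i),u_i^2)=\hat r^kE[v(W)\mathrm{He}_k(W_1)].
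\]
Here all $b_k$ vanish, and $\Gamma_n^0\to\infty$ by Theorem \ref{thm1}(iii). The change from monomials to Hermite polynomials is triangular, so $n\sum_{k=1}^K\rho^k(E[v(W)\mathrm{He}_k(W_1)])^2\to\infty$. Hence $m\|E\Psi_i^0\|^2\to\infty$ in probability. The second matrix in \eqref{exp} is $O_p(1)$, and its range contains $\sum_i\Psi_i$. It follows that $T_F\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We have $Ea_k=\theta_nE[v_0(W)W_1^k]$ and $Eb_k=\theta_nE[v_0(W)W_1^kW_{-1}]$, and $n\rho^k\leq n/p$ for $k\geq K$. Hence $\Gamma_n^0+n/p$ has the same order as \eqref{finite} plus $n/p$. Apply Theorems \ref{thm1}(iii) and \ref{thm2}.
\end{proof}

\end{document}
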